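\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Chat}{\widehat{C}^{\alpha}_{T+1}}
\newcommand{\ShiftPI}{\texttt{ShiftPI}}

\title{Finite-sample conditional coverage for time series\\ with arbitrary covariates and stationary errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model $Y_t=f(X_t)+\epsilon_t$, Xu and Xie bound the conditional coverage gap of a prediction interval by two terms. One reflects the dependence of the errors, and the other the unknown error in estimating $f$. We show that for exogenous covariates the loss of coverage can be removed altogether. Given any class that contains $f$ and any learning algorithms, we construct an interval whose coverage, conditional on the whole covariate path, is at least $1-\alpha$ at every sample size. The covariates can be any sequence and the errors any stationary process. No mixing, moment, stability or consistency condition is used. When the errors have short memory, the interval approaches the oracle interval at the minimax rate up to logarithms, for linear and H\"older classes, on average along \emph{every} covariate sequence. For a bounded and pointwise closed class, validity and convergence to the oracle can be combined if and only if the class is totally bounded in the supremum norm. The same condition is needed when the errors are known to be standard Gaussian white noise.
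\end{abstract}

\section{Introduction}

A grid operator who forecasts demand from weather and calendar variables needs an interval that is reliable under tomorrow's conditions. An average over the conditions of the past year is not enough. The covariates in such problems have trends, seasons and abrupt changes, and the errors are serially dependent in ways that are hard to model.

Xu and Xie \cite{XX} proposed a framework for this situation. The response is a function of the covariates plus an error, regularity is asked of the errors only, and the target is coverage conditional on the covariates. For independent errors, they bound the conditional coverage gap of their method \texttt{EnbPI} by
\begin{equation}\label{eq:old}
12\sqrt{\log(16T)/T}+4(L+1)(\delta_T^{2/3}+\delta_T).
\end{equation}
Here $T$ is the sample size, $L$ bounds the error density, and $\delta_T$ bounds the estimation error. For dependent errors the first term also involves mixing coefficients. A user knows none of $L$, $\delta_T$ and these coefficients, so \eqref{eq:old} certifies no coverage level for a given data set.

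This leaves open whether the goal set in \cite{XX}, conditional coverage of at least $1-\alpha$, can be met by an interval of nearly oracle width. The difficulty is that the estimation error in a residual depends on the covariates at that time. With arbitrary covariates, residuals are neither exchangeable nor stationary, even when the errors are independent.

\subsection{Contributions}

We meet this goal for exogenous covariates and a known function class. The idea is to hold the covariates fixed and slide only the errors. This produces a stationary sequence of scores, which cannot be observed. We fit one model for each shift $j$, on the paired features $(x_t,x_{t-j})$. These fits bound every past score from above and the test score from below, and one-sided bounds turn out to be enough. We call the method \ShiftPI.

\begin{itemize}
\item \ShiftPI{} has conditional coverage at least $1-\alpha$ for every sample size, covariate path, stationary error law, function class and choice of learners (Theorem \ref{thm:cov}). To our knowledge, no nontrivial interval with this guarantee was known even for linear regression with autocorrelated errors (Corollary \ref{cor:lin}).
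\item Weak dependence and estimation quality are needed only for the width (Theorem \ref{thm:width}). For linear, kernel and H\"older classes we prove the required estimation quality on average along every covariate sequence (Theorem \ref{thm:every}). The linear and H\"older rates are minimax up to logarithms (Proposition \ref{prop:rates}).
\item We determine the bounded, pointwise closed classes for which conditional validity is compatible with convergence to the oracle (Theorem \ref{thm:iff}). Replacing known Gaussian white noise by an unknown stationary process does not shrink this family.
\end{itemize}

Section \ref{sec:setup} sets up the problem and defines the interval. Section \ref{sec:theory} states the guarantees and their limits. Section \ref{sec:algo} discusses the algorithm, and Section \ref{sec:concl} concludes. Appendix \ref{app} contains the proofs. The paper is theoretical and reports no experiments.

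\subsection{Literature review}

Most guarantees for conformal prediction under dependence are marginal and contain a penalty for the dependence. For split conformal prediction, the penalty has been bounded through $\beta$-mixing coefficients \cite{Oliveira}, sharply so in \cite{BP}, and through functional dependence measures \cite{Zhai}. The leave-a-window-out jackknife \cite{LWO} avoids data splitting under an added stability condition. Rolling calibration is analyzed under local stationarity in \cite{Halk}, and conditional coverage and minimax calibration rates for multi-step forecasts are studied in \cite{HeYang}. Regression with stationary errors is the setting of \cite{Andrews,CWZ,XX}, where validity is approximate and relies on a consistent or stable estimator.

Adaptive conformal inference \cite{GC} controls the long-run frequency of misses on every sequence, and \cite{GBM} studies what this constraint costs. A frequency bound does not control coverage at a given time under given covariates. Our calibration step is the recursion of \cite{GC}, restarted from a conservative state, and we use its counting bound.

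Without structure on $f$, informative conditional coverage is impossible even for i.i.d.\ data \cite{LW,limits}. For linear models with fixed design and \emph{exchangeable} errors there are finite-sample tests of a coefficient \cite{LB,Guan,WWW}. Applying such a test to an indicator of the test point and inverting it gives a prediction set. These are the closest earlier results. Their proofs rest on invariance under a finite permutation group, which stationary errors lack. Pairing a design with a rearranged copy of itself is an idea of \cite{Guan,WWW}.

Several other ingredients have precedents. Time shifts give valid tests of independence under stationarity \cite{Harris,YS}. Taking the extreme of many fitted predictions is the device of the jackknife-minmax interval \cite{jack}. Maximizing over a nuisance parameter is classical \cite{Dufour}, as is accounting for the worst-case bias of a linear estimator \cite{Donoho}. Theorem \ref{thm:every} uses the determinant potential of bandit theory \cite{Srinivas} and layers of greedy spanners \cite{spanner,Koutis}.

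\section{Problem setup}\label{sec:setup}

The data follow
\begin{equation}\label{eq:model}
Y_t=f(X_t)+\epsilon_t,\qquad t=1,2,\ldots,
\end{equation}
where $X_t$ takes values in a measurable space $\mathcal X$ and $f$ lies in a known class $\cF$ of measurable functions. We observe $X_1,\ldots,X_{T+1}$ and $Y_1,\ldots,Y_T$. An interval $\Chat$ is \emph{conditionally valid} if
\begin{equation}\label{eq:goal}
\PP\bigl(Y_{T+1}\in\Chat \bigm| X_1=x_1,\ldots,X_{T+1}=x_{T+1}\bigr)\ge 1-\alpha .
\end{equation}
By the tower property, \eqref{eq:goal} implies coverage conditional on $X_{T+1}$ alone, which is the target in \cite{XX}. From here on the covariates are fixed and all probabilities are conditional on them.

\subsection{Oracle prediction interval}

Let $F$ be the marginal CDF of the errors, and fix $\beta\in(0,\alpha)$. Knowing $f$ and $F$, one would report
\[
C^\alpha_{T+1}=\bigl[f(x_{T+1})+F^{-1}(\beta),\ f(x_{T+1})+F^{-1}(1-\alpha+\beta)\bigr].
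\]
For symmetric unimodal errors, $\beta=\alpha/2$ gives the shortest such interval. As in \cite{XX}, we measure accuracy by $\Delta(T)$, the Lebesgue measure of the symmetric difference of $\Chat$ and $C^\alpha_{T+1}$. We write $a\wedge b=\min(a,b)$.

\subsection{Proposed prediction interval}

We describe the upper endpoint, whose target miss probability is $\alpha_+=\alpha-\beta$. Choose a number of shifts $m$ with $3\le m\le T$, and put
\[
W=\{m+1,\ldots,T\},\qquad \lambda=\log^2m,\qquad \gamma=\lambda/m .
\]
For each $j\in\{0,\ldots,m\}$ choose a measurable \emph{learner} $\cA_j:\R^W\to\R$ and an \emph{offset} $\delta_j\in[0,\infty]$. Both may depend on $x_1,\ldots,x_{T+1}$ in any way. The intended learner regresses its input $(y_t)_{t\in W}$ on the paired features $(x_t,x_{t-j})$ and predicts at $t=T+1$.

Each learner is used twice. First, it is run on the responses delayed by $j$ steps, which gives the residual
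\begin{equation}\label{eq:R}
R_j=Y_{T+1-j}-\cA_j\bigl((Y_{t-j})_{t\in W}\bigr)+\delta_j,\qquad 1\le j\le m .
\end{equation}
Second, it is run on the current responses, after a candidate $h\in\cF$ has been used to move them to the delayed covariates. This gives the prediction
\begin{equation}\label{eq:P}
P_j=\sup_{h\in\cF}\Bigl\{\cA_j\bigl((Y_t-h(x_t)+h(x_{t-j}))_{t\in W}\bigr)+h(x_{T+1})-h(x_{T+1-j})\Bigr\}-\delta_j .
\end{equation}
We take the supremum to be measurable, as it is for continuous learners. For least squares it disappears (Corollary \ref{cor:lin}). The value $\delta_j=\infty$ switches shift $j$ off, and then $R_j=\infty$ and $P_j=-\infty$.

To calibrate, let $q(a)=\cot(\pi a)$ for $0<a<1$, with $q(a)=\infty$ for $a\le0$ and $q(a)=-\infty$ for $a\ge1$. Given $r=(r_1,\ldots,r_m)$, run
\begin{equation}\label{eq:Q}
b_m=0,\qquad b_{j-1}=b_j+\gamma\bigl(\alpha_+-\one\{r_j>q(b_j)\}\bigr)\quad(j=m,\ldots,1),
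\end{equation}
and set $Q(r)=q(b_0-\gamma)$. The upper endpoint is
\begin{equation}\label{eq:U}
U=\max_{0\le j\le m}P_j+Q(R_1,\ldots,R_m),
\end{equation}
with $U=\infty$ if either summand is $+\infty$. Let $U'$ be the same quantity for the responses $-Y_t$, the class $-\cF$, the learners $y\mapsto-\cA_j(-y)$ and the level $\beta$. The \ShiftPI{} interval is $\Chat=[-U',U]$.

\section{Theoretical analysis}\label{sec:theory}

We treat coverage first, then width, and then what no method can do. All proofs are in Appendix \ref{app}.

\subsection{Coverage guarantees}

\begin{assumption}[Errors are stationary]\label{as:stat}
Given the covariates, the errors are distributed as a segment of a strictly stationary sequence $(\epsilon_s)_{s\in\Z}$.
\end{assumption}

\noindent\emph{Discussion on Assumption \ref{as:stat}.} It holds whenever the errors are stationary and independent of the covariate process. They may have long memory, periodic components, atoms, no moments and any location. They need not be ergodic. Nothing is asked of the covariate path. Lagged responses cannot be among the covariates, but autoregressive dynamics can be part of $\epsilon_t$.

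\medskip
The first lemma shows that $Q$ needs only upper bounds on past scores. The bounds themselves need not be stationary.

\begin{lemma}\label{lem:cal}
Let $(S_s)_{s\in\Z}$ be a stationary sequence in $[-\infty,\infty]$. If $R_1,\ldots,R_m$ are any random variables with $R_j\ge S_{T+1-j}$ for all $j$, then
\[
\PP\bigl(S_{T+1}>Q(R_1,\ldots,R_m)\bigr)\le\alpha_+ .
\]
\end{lemma}

To find suitable scores, we ask what residual learner $j$ would have had if its covariates had met the errors ending at time $s$. With $f$ the true function, define
\begin{equation}\label{eq:S}
S^j_s=f(x_{T+1-j})+\epsilon_s-\cA_j\bigl((f(x_{t-j})+\epsilon_{t+s-T-1})_{t\in W}\bigr)+\delta_j,
\qquad S_s=\min_{0\le j\le m}S^j_s .
\end{equation}

\begin{lemma}\label{lem:sand}
Under Assumption \ref{as:stat}, $(S_s)_{s\in\Z}$ is stationary. Moreover,
\[
S_{T+1-j}\le R_j\quad(1\le j\le m),\qquad S_{T+1}\ge Y_{T+1}-\max_jP_j .
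\]
\end{lemma}

The two lemmas give the main result.

\begin{theorem}[Conditional coverage; errors are stationary]\label{thm:cov}
Under Assumption \ref{as:stat}, for every class $\cF$, every $f\in\cF$, every covariate path, all learners and offsets, and all $3\le m\le T$,
\[
\PP\bigl(Y_{T+1}\in\Chat\bigm|X_1=x_1,\ldots,X_{T+1}=x_{T+1}\bigr)\ge1-\alpha .
\]
More precisely, $Y_{T+1}$ exceeds the upper endpoint with probability at most $\alpha-\beta$, and falls below the lower endpoint with probability at most $\beta$.
\end{theorem}

\begin{corollary}[Conditional coverage; linear regression]\label{cor:lin}
Let $\cF=\{x\mapsto\theta^\top x:\theta\in\R^d\}$ and $z_t=(x_t,x_{t-j})$. Let $\cA_j$ be the least squares prediction at $z_{T+1}$ from the features $(z_t)_{t\in W}$. Switch off each $j$ for which $z_{T+1}$ is outside their span. For the remaining shifts,
\[
P_j=\cA_j\bigl((Y_t)_{t\in W}\bigr)-\delta_j .
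\]
The resulting interval satisfies \eqref{eq:goal} for every $\theta\in\R^d$, every design and every stationary error law.
\end{corollary}

\subsection{Width guarantees}

The next two assumptions are counterparts of the two in \cite{XX}. If they fail, the interval may be wide, but it remains valid.

\begin{assumption}[Errors have short memory]\label{as:mem}
The CDF $F$ is $L$-Lipschitz and has a positive derivative at $F^{-1}(\beta)$ and at $F^{-1}(1-\alpha+\beta)$. There is a constant $C_0$ such that, for all finitely supported real weights $w$ and all $v>0$,
\[
\PP\Bigl(\Bigl|\sum_tw_t\xi_t\Bigr|>v\|w\|_2\Bigr)\le C_0e^{-v/C_0}.
\]
This is required for $\xi_t=\epsilon_t$, and for $\xi_t=\one\{\epsilon_t\le u_t\}-F(u_t)$ with arbitrary constants $u_t$.
\end{assumption}

\noindent\emph{Discussion on Assumption \ref{as:mem}.} The tail bound holds for centered i.i.d.\ sub-exponential errors, by Bernstein's inequality. It extends to $k$-dependent errors of this kind by splitting the sum into $k+1$ parts. It also holds for centered Gaussian errors with $\nu=\sum_k|\mathrm{Corr}(\epsilon_0,\epsilon_k)|<\infty$, such as stationary Gaussian ARMA processes. For the indicators, combine Hoeffding's lemma with the decoupling inequality $|\EE\prod_tg_t(\epsilon_t)|\le\prod_t\|g_t(\epsilon_t)\|_{L^\nu}$ of \cite{KLS}.

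\medskip
The signals that learner $j$ meets in \eqref{eq:R} and \eqref{eq:P} belong to the additive class
\[
\cG_j=\bigl\{\,g:\ g_t=h'(x_t)-h(x_t)+h(x_{t-j}),\ \ h,h'\in\cF\bigr\}.
\]

\begin{assumption}[Estimation quality]\label{as:est}
With probability at least $1-\rho$, for all $j\in\{0,\ldots,m\}$, all $g\in\cG_j$ and both $k\in\{0,j\}$,
\[
\bigl|\cA_j\bigl((g_t+\epsilon_{t-k})_{t\in W}\bigr)-g_{T+1}\bigr|\le\delta_j .
\]
\end{assumption}

\begin{theorem}[Width gap bound]\label{thm:width}
Let Assumptions \ref{as:stat}--\ref{as:est} hold. There are a constant $C$, depending only on $(\alpha,\beta,F,C_0)$, and a probability vector $(p_0,\ldots,p_m)$, depending only on these and on $m$, such that with probability at least $1-\rho-C/m$,
\[
\Delta(T)\wedge1\le C\Bigl(\frac{\log^3m}{\sqrt m}+\sum_{j=0}^mp_j\,(\delta_j\wedge1)\Bigr).
\]
Moreover, $p_j\le\gamma$ for $j\ge1$.
\end{theorem}

Although \eqref{eq:U} takes a maximum over shifts, only an average of the $\delta_j$ enters the bound. This is the purpose of the offsets.

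Assumption \ref{as:est} is stronger than its counterpart in \cite{XX}, since it concerns paired features and is uniform over the signal. However, it can be enforced. Define the \emph{canonical} offsets and learners by the convex program
\begin{equation}\label{eq:canon}
\delta_j=\min_{w\in\R^W}\Bigl\{\sup_{g\in\cG_j}\Bigl|g_{T+1}-\sum_{t\in W}w_tg_t\Bigr|+\lambda\|w\|_2\Bigr\},
\qquad \cA_j(y)=\sum_{t\in W}w_ty_t ,
\end{equation}
where $w$ is a minimizer. One exists because the objective is lower semicontinuous and coercive. These $\delta_j$ are known numbers, determined by $\cF$ and the covariates. By Assumption \ref{as:mem} and a union bound, Assumption \ref{as:est} holds with $\rho=2(m+1)C_0e^{-\lambda/C_0}=O(1/m)$.

At a single time, $\delta_j$ can be large, for instance when $x_{T+1}$ is unlike all earlier covariates. The next theorem shows that no covariate sequence can make this happen often.

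\begin{theorem}[Width along every covariate sequence]\label{thm:every}
Use the canonical learners, and let Assumptions \ref{as:stat} and \ref{as:mem} hold. For every sequence $x_1,\ldots,x_{2m}$ in $\mathcal X$,
\[
\frac1m\sum_{T=m}^{2m-1}\ \sup_{f\in\cF}\EE\bigl[\Delta(T)\wedge1\bigr]\le C\Bigl(\frac{\log^3m}{\sqrt m}+\kappa_m\Bigr),
\]
where $C$ depends only on $(\alpha,\beta,F,C_0)$ and $\kappa_m$ is as follows.
\begin{enumerate}
\item[(a)] If $\cF$ consists of all linear functions and $\mathcal X=\{x\in\Z^d:\|x\|_2\le M\}$ with $M\ge1$, then
\[
\kappa_m=\lambda\sqrt{d\log(2M^2m)/m}.
\]
\item[(b)] If $\cF=\{\langle\theta,\phi(\cdot)\rangle:\|\theta\|\le B\}$ for a map $\phi$ into a Hilbert space, then
\[
\kappa_m=\lambda\sqrt{\mathcal I_m/m},\qquad
\mathcal I_m=\sup_{x'_1,\ldots,x'_m\in\mathcal X}\log\det\bigl(I+9B^2[\langle\phi(x'_s),\phi(x'_t)\rangle]_{s,t\le m}\bigr).
\]
\item[(c)] If $\mathcal X$ has a partition into $K$ cells, on each of which every $h\in\cF$ varies by at most $\omega$, then
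\[
\kappa_m=\omega\log(2K)+\lambda\sqrt{K\log(2K)/m}.
\]
\end{enumerate}
\end{theorem}

Case (a) covers covariates recorded to finite precision, after a change of units, and puts no bound on the coefficients. Case (b) covers kernel classes, and also real covariates with $\|x\|_2\le1$, for which $\mathcal I_m\le d\log(1+9B^2m)$. For $0<\eta\le1$, let $\mathcal H_\eta$ be the class of functions on $[0,1]^d$ with $|h(x)-h(x')|\le\|x-x'\|_\infty^\eta$. Case (c), with cubes of side about $m^{-1/(2\eta+d)}$, gives $\kappa_m=O(m^{-\eta/(2\eta+d)}\log^{5/2}m)$ for this class.

\subsection{Limits of conditional validity}

In this subsection $\beta=\alpha/2$, and \emph{white noise} means i.i.d.\ $N(0,1)$ errors. A standard two-point argument shows that the rates above are optimal up to logarithms, even among methods with no coverage guarantee.

\begin{proposition}[Minimax rates]\label{prop:rates}
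Under white noise, there is a covariate sequence such that every interval method has, at every $T\in\{m,\ldots,2m-1\}$,
\[
\sup_{f\in\cF}\EE[\Delta(T)\wedge1]\ge c_\alpha\times
\begin{cases}\sqrt{d/m}&\text{in case (a), if }d\le m,\\ m^{-\eta/(2\eta+d)}&\text{if }\cF=\mathcal H_\eta,\end{cases}
\]
where $c_\alpha>0$ depends only on $\alpha$.
\end{proposition}

Call a method \emph{consistent} for $\cF$ if, under white noise, $n^{-1}\sum_{T\le n}\EE[\Delta(T)\wedge1]\to0$ for every $f\in\cF$ and every covariate sequence.

\begin{theorem}[Characterization]\label{thm:iff}
Let $\cF$ be uniformly bounded and closed in the topology of pointwise convergence. The following are equivalent.
\begin{enumerate}
\item[(i)] Some consistent method satisfies \eqref{eq:goal} for all $T$, all covariates, all $f\in\cF$ and all stationary error laws.
\item[(ii)] Some consistent method satisfies \eqref{eq:goal} for all $T$, all covariates and all $f\in\cF$ under white noise.
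\item[(iii)] $\cF$ is totally bounded in the supremum norm.
\end{enumerate}
When they hold, \ShiftPI{} with the canonical learners is such a method.
\end{theorem}

One might hope for a width bound in terms of $\delta_0$ alone, which measures how well $f(x_{T+1})$ can be estimated. No such bound exists. In the next example $f(x_{T+1})=0$ is known exactly. A related role of harmonic regressors is known for autocorrelation robust tests \cite{PP}.

\begin{proposition}[Accurate estimation is not enough]\label{prop:harm}
Let $\cF=\{x\mapsto\theta x:\theta\in\R\}$, $x_t=(-1)^t$ for $t\le T$, and $x_{T+1}=0$. Suppose an interval satisfies \eqref{eq:goal} for all $f\in\cF$ and all stationary error laws. Then under $f=0$ and white noise it is unbounded with probability at least $1-2\alpha$.
\end{proposition}

\begin{remark}[Applicability and caveats]
If the covariate process is stationary and independent of the errors, the bound of Theorem \ref{thm:every} holds at the single time $T=2m-1$, in expectation over the covariates. Indeed, dropping the oldest indices from $W$ can only increase \eqref{eq:canon}, so $\EE[\delta_j\wedge1]$ is nonincreasing in $T$.

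The interval can be unbounded, which is why the loss is truncated. Theorem \ref{thm:cov} conditions on the covariates and averages over past errors. The split $\beta$ is fixed in advance, whereas \cite{XX} estimates it. We have not optimized the logarithms.
\end{remark}

\section{ShiftPI Algorithm}\label{sec:algo}

Algorithm \ref{alg} collects the steps.

\begin{algorithm}[h]
\caption{Paired-shift prediction intervals (\ShiftPI)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Covariates $x_1,\ldots,x_{T+1}$, responses $Y_1,\ldots,Y_T$, class $\cF$, levels $\beta<\alpha$, number of shifts $m$.
\ENSURE Interval $\Chat$.
\FOR{$j=0,\ldots,m$}
\STATE Choose $\cA_j$ and $\delta_j$ from the covariates, for example by \eqref{eq:canon}.
\STATE Compute $P_j$ by \eqref{eq:P} and, if $j\ge1$, $R_j$ by \eqref{eq:R}.
\ENDFOR
\STATE Run \eqref{eq:Q} on $R_m,\ldots,R_1$ at level $\alpha-\beta$, and compute $U$ by \eqref{eq:U}.
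\STATE Repeat with signs reversed at level $\beta$ to obtain $U'$.
\STATE Return $[-U',U]$.
\end{algorithmic}
\end{algorithm}

\subsection{Properties of \ShiftPI}

\emph{Computation.} In Corollary \ref{cor:lin} the work is $m+1$ least squares problems with $2d$ regressors. For any linear learner, \eqref{eq:P} is the ordinary prediction plus a constant that does not depend on the responses. For a nonlinear learner the supremum may be hard to compute, but any upper bound on it preserves Theorem \ref{thm:cov}.

\medskip\noindent
\emph{Tuning cannot break coverage.} The proof of Theorem \ref{thm:cov} works for every $\gamma>0$ and every nonincreasing $q$ that equals $\infty$ on $(-\infty,0]$. Randomized learners, such as bootstrap ensembles, are covered by conditioning on an independent seed.

\subsection{\ShiftPI{} on challenging tasks}

\emph{Multi-step prediction.} To predict $s$ steps ahead, use learners that ignore the last $s-1$ entries of their input, and switch off the shifts $1,\ldots,s-1$. Then only $Y_1,\ldots,Y_{T+1-s}$ are used. Theorem \ref{thm:cov} applies as it stands. The disabled shifts add at most $Cs\gamma$ to the bound in Theorem \ref{thm:width}.

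\medskip\noindent
\emph{A misspecified model.} Suppose the method is run at successive times with a fixed $m$. Let $E_t$ be $Y_t$ minus the value of $\max_jP_j$ that was issued for time $t$. Replace $R_j$ by $\max(R_j,E_{T+1-j})$. Theorem \ref{thm:cov} still holds, because Lemma \ref{lem:cal} allows any upper bounds. In addition, inequality \eqref{eq:path} below applies to $(E_t)$. The long-run frequency of misses is then at most $\alpha$ on every data sequence, whether or not \eqref{eq:model} holds.

\section{Conclusions and Discussions}\label{sec:concl}

In regression with exogenous covariates and a known function class, stationarity of the errors is enough for finite-sample conditional coverage. Weak dependence and accurate estimation govern only the width. For linear and H\"older classes, the guarantee costs at most logarithmic factors in the worst-case rate.

Three questions remain. The first is whether these logarithms are needed. The second is the best width attainable at a single time for a given design, which by Proposition \ref{prop:harm} depends on more than the estimation error. The third is how to choose $\beta$ from the data while keeping finite-sample validity.

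\begin{thebibliography}{99}\small
\bibitem{spanner} I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph and J.~Soares. On sparse spanners of weighted graphs. \emph{Discrete Comput. Geom.}, 1993.
\bibitem{Andrews} D.~W.~K. Andrews. End-of-sample instability tests. \emph{Econometrica}, 2003.
\bibitem{limits} R.~F. Barber, E.~J. Cand\`es, A.~Ramdas and R.~J. Tibshirani. The limits of distribution-free conditional predictive inference. \emph{Inf. Inference}, 2021.
\bibitem{jack} R.~F. Barber, E.~J. Cand\`es, A.~Ramdas and R.~J. Tibshirani. Predictive inference with the jackknife+. \emph{Ann. Statist.}, 2021.
\bibitem{BP} R.~F. Barber and A.~Pananjady. Predictive inference for time series: why is split conformal effective despite temporal dependence? \emph{Algorithmic Learning Theory}, 2026. arXiv:2510.02471.
\bibitem{CWZ} V.~Chernozhukov, K.~W\"uthrich and Y.~Zhu. An exact and robust conformal inference method for counterfactual and synthetic controls. \emph{J. Amer. Statist. Assoc.}, 2021.
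\bibitem{Donoho} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 1994.
\bibitem{Dufour} J.-M. Dufour. Monte Carlo tests with nuisance parameters: a general approach to finite-sample inference and nonstandard asymptotics. \emph{J. Econometrics}, 2006.
\bibitem{GC} I.~Gibbs and E.~J. Cand\`es. Adaptive conformal inference under distribution shift. \emph{NeurIPS}, 2021.
\bibitem{Guan} L.~Guan. A conformal test of linear models via permutation-augmented regressions. \emph{Ann. Statist.}, 2024.
\bibitem{GBM} Y.~Gui, R.~F. Barber and C.~Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.
\bibitem{Halk} S.~M.~S. Halkiewicz. Rolling-origin conformal prediction under local stationarity and weak dependence. arXiv:2605.08422, 2026.
\bibitem{Harris} K.~D. Harris. A shift test for independence in generic time series. arXiv preprint, 2020.
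\bibitem{HeYang} S.~He and Y.~Yang. Conformal prediction for multi-step forecasting: conditional coverage and sharp score calibration rates. arXiv:2611.12004, 2026.
\bibitem{LWO} H.~Jiang, R.~F. Barber, A.~Pananjady and Y.~Xie. Leave a window out: modifying the jackknife for predictive inference in time series. arXiv:2605.30292, 2026.
\bibitem{KLS} A.~Klein, L.~J. Landau and D.~S. Shucker. Decoupling inequalities for stationary Gaussian processes. \emph{Ann. Probab.}, 1982.
\bibitem{Koutis} I.~Koutis. Simple parallel and distributed algorithms for spectral graph sparsification. \emph{SPAA}, 2014.
\bibitem{LW} J.~Lei and L.~Wasserman. Distribution-free prediction bands for non-parametric regression. \emph{J. R. Stat. Soc. B}, 2014.
\bibitem{LB} L.~Lei and P.~J. Bickel. An assumption-free exact test for fixed-design linear models with exchangeable errors. \emph{Biometrika}, 2021.
\bibitem{Oliveira} R.~I. Oliveira, P.~Orenstein, T.~Ramos and J.~V. Romano. Split conformal prediction and non-exchangeable data. \emph{J. Mach. Learn. Res.}, 2024.
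\bibitem{PP} D.~Preinerstorfer and B.~M. P\"otscher. On size and power of heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory}, 2016.
\bibitem{Srinivas} N.~Srinivas, A.~Krause, S.~Kakade and M.~Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{ICML}, 2010.
\bibitem{WWW} K.~Wen, T.~Wang and Y.~Wang. Residual permutation test for regression coefficient testing. \emph{Ann. Statist.}, 2025.
\bibitem{XX} C.~Xu and Y.~Xie. Conformal prediction for time series. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 2023. arXiv:2010.09107.
\bibitem{YS} A.~E. Yuan and W.~Shou. A rigorous and versatile statistical test for correlations between stationary time series. \emph{PLoS Biol.}, 2024.
\bibitem{Zhai} P.~S. Zhai, M.~Cheng and W.~B. Wu. Conformal coverage of time series: validity and inference. arXiv:2609.33868, 2026.
\end{thebibliography}

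\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:cal}]
The iterates in \eqref{eq:Q} lie in a fixed finite set. Hence $Q(r)$ depends on $r$ only through comparisons of its coordinates with finitely many thresholds. The same is true of
\[
Q_*(r)=\min\{Q(r'):r'_j\ge r_j\text{ for all }j\},
\]
so $Q_*$ is measurable. Put $M_s=\one\{S_s>Q_*(S_{s-1},\ldots,S_{s-m})\}$. We show that for every sequence $(S_s)$ and every $n>m$,
\begin{equation}\label{eq:path}
\sum_{s=m+1}^nM_s\le\alpha_+n+1 .
\end{equation}

Consider the recursion that is never restarted:
\[
a_1=0,\qquad a_{s+1}=a_s+\gamma\bigl(\alpha_+-\one\{S_s>q(a_s)\}\bigr).
\]
If $a_s\le0$, then $q(a_s)=\infty$ and the next step is upward. Every step has size at most $\gamma$, so $a_s\ge-\gamma$ for all $s$. Summing the recursion, as in \cite{GC}, gives
\begin{equation}\label{eq:aci}
\sum_{s=1}^n\one\{S_s>q(a_s)\}=\alpha_+n-a_{n+1}/\gamma\le\alpha_+n+1 .
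\end{equation}

Fix $s>m$ and any $r$ with $r_j\ge S_{s-j}$ for all $j$, and let $(b_j)$ be the iterates \eqref{eq:Q}. We claim that $b_j-a_{s-j}\le\gamma$ for $j=m,\ldots,0$. This holds for $j=m$, because $b_m=0$ and $a_{s-m}\ge-\gamma$. Suppose it holds for some $j\ge1$.
\begin{itemize}
\item If $b_j<a_{s-j}$, the difference is negative and grows by at most $\gamma$ in one step.
\item If $b_j\ge a_{s-j}$, then $q(b_j)\le q(a_{s-j})$. So $S_{s-j}>q(a_{s-j})$ implies $r_j>q(b_j)$, and the difference does not grow.
\end{itemize}
The claim follows. Thus $Q(r)=q(b_0-\gamma)\ge q(a_s)$ for every such $r$, which gives $M_s\le\one\{S_s>q(a_s)\}$. Together with \eqref{eq:aci}, this proves \eqref{eq:path}.

By stationarity, $\EE M_s$ does not depend on $s$. Taking expectations in \eqref{eq:path} and letting $n\to\infty$ gives $\EE M_{T+1}\le\alpha_+$. Finally, $Q(R_1,\ldots,R_m)\ge Q_*(S_T,\ldots,S_{T+1-m})$, so the event in the lemma implies $M_{T+1}=1$.
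\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sand}]
In \eqref{eq:S}, the index $s$ enters only through the errors. So $S_s$ is one fixed measurable function of $(\epsilon_{s-T+m},\ldots,\epsilon_s)$, and the sequence is stationary.

At $s=T+1-j$, the input of $\cA_j$ in \eqref{eq:S} is $f(x_{t-j})+\epsilon_{t-j}=Y_{t-j}$. Hence $S_{T+1-j}\le S^j_{T+1-j}=R_j$.

At $s=T+1$, the input is $f(x_{t-j})+\epsilon_t=Y_t-f(x_t)+f(x_{t-j})$. Therefore
\[
S^j_{T+1}=Y_{T+1}-\Bigl\{\cA_j\bigl((Y_t-f(x_t)+f(x_{t-j}))_{t\in W}\bigr)+f(x_{T+1})-f(x_{T+1-j})\Bigr\}+\delta_j .
\]
The expression in braces is the term $h=f$ of \eqref{eq:P}. So $S^j_{T+1}\ge Y_{T+1}-P_j$, and it remains to minimize over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
Suppose $Y_{T+1}>U$. Then neither summand in \eqref{eq:U} is $+\infty$, and Lemma \ref{lem:sand} gives
\[
S_{T+1}\ge Y_{T+1}-\max_jP_j>Q(R_1,\ldots,R_m).
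\]
By Lemmas \ref{lem:cal} and \ref{lem:sand}, this has probability at most $\alpha-\beta$. The sequence $(-\epsilon_s)$ is also stationary, so the same argument gives $\PP(-Y_{T+1}>U')\le\beta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lin}]
If $z_{T+1}$ is in the span of $(z_t)_{t\in W}$, the least squares prediction is $\sum_tw_ty_t$, where $w$ is the minimum norm solution of $\sum_tw_tz_t=z_{T+1}$. For linear $h$, the quantity $h(x_{t-j})-h(x_t)$ is a linear function of $z_t$. So the terms of \eqref{eq:P} that involve $h$ cancel. Now apply Theorem \ref{thm:cov}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
The quantity $\Delta(T)$ is at most the sum of the two endpoint errors. We treat the upper endpoint; the lower one follows by reversing signs. Below, $C$ may change from line to line. By enlarging it we may assume that $m$ is large.

\medskip\noindent\emph{(1) Predictions and residuals.}
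Work on the event of Assumption \ref{as:est}, and suppose $\delta_j<\infty$. For $h\in\cF$, let $g_t=f(x_t)-h(x_t)+h(x_{t-j})$, so that $g\in\cG_j$. The expression in braces in \eqref{eq:P} equals
\[
\cA_j\bigl((g_t+\epsilon_t)_{t\in W}\bigr)-g_{T+1}+f(x_{T+1}).
\]
So $-2\delta_j\le P_j-f(x_{T+1})\le0$. The choice $h=f$, $k=j$ in Assumption \ref{as:est} controls $R_j$ in the same way. We obtain
\begin{equation}\label{eq:two}
-2\delta_0\le\max_jP_j-f(x_{T+1})\le0,\qquad \epsilon_{T+1-j}\le R_j\le\epsilon_{T+1-j}+2\delta_j .
\end{equation}
These inequalities remain true when some offsets are infinite.

\medskip\noindent\emph{(2) Counts at fixed levels.}
Let $u^*=F^{-1}(1-\alpha_+)$, and define $a^*\in(0,1)$ by $q(a^*)=u^*$. The function $G(a)=\PP(\epsilon_0>q(a))$ is nondecreasing, equals $\alpha_+$ at $a^*$, and has a positive derivative there. So there is $c>0$ such that
\begin{equation}\label{eq:slope}
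G(a^*-e)\le\alpha_+-ce,\qquad G(a^*+e)\ge\alpha_++ce\qquad(0\le e\le1).
\end{equation}
We use one value of $c$ for both endpoints. Put $\tau=\lceil1/(c\gamma)\rceil$. For $I\subset\{1,\ldots,m\}$ let
\[
\Gamma(I)=\lambda\sqrt\tau+\sum_{j\in I}(2L\delta_j\wedge1).
\]
We claim that, outside a further event of probability at most $C/m$,
\begin{equation}\label{eq:count}
\Bigl|\sum_{j\in I}\bigl(\one\{R_j>q(a)\}-G(a)\bigr)\Bigr|\le\Gamma(I)
\end{equation}
for all integer intervals $I$ with $|I|\le\tau$ and all levels $a=a^*+i/m$ with integer $|i|\le m$.

If $q(a)=\pm\infty$, the sum is zero. Otherwise \eqref{eq:two} gives
\[
\one\{\epsilon_{T+1-j}>q(a)\}\le\one\{R_j>q(a)\}\le\one\{\epsilon_{T+1-j}>q(a)-2\delta_j\}.
\]
The left side has mean $G(a)$, and the right side has mean at most $G(a)+(2L\delta_j\wedge1)$. The thresholds are constants. Apply Assumption \ref{as:mem} with $v=\lambda$ to the sums of the two sides over $I$. There are at most $6m^3$ sums, and $6m^3C_0e^{-\lambda/C_0}\le C/m$. This proves \eqref{eq:count}.

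\medskip\noindent\emph{(3) The recursion contracts.}
Let $(b_j)$ be the iterates \eqref{eq:Q} for $r=R$. They move up when $b_j\le0$ and down when $b_j\ge1$. So they stay in $[-\gamma,1+\gamma]$, and $|b_j-a^*|\le2$. Let $N=\lfloor m/\tau\rfloor$, and put
\[
I_k=\{(k-1)\tau+1,\ldots,k\tau\}\quad(1\le k\le N),\qquad D_k=|b_{k\tau}-a^*|\quad(0\le k\le N).
\]
The steps with $j\in I_k$ lead from $b_{k\tau}$ to $b_{(k-1)\tau}$. Let $e\le1$ be the smallest multiple of $1/m$ that is at least $D_k/2$, and let $a=a^*-e$. Whenever $b_j\le a$ we have $\one\{R_j>q(b_j)\}\le\one\{R_j>q(a)\}$.

If $b_j\le a$ for all $j\in I_k$, then \eqref{eq:slope}, \eqref{eq:count} and $c\gamma\tau\ge1$ give
\[
b_{(k-1)\tau}\ge b_{k\tau}+\gamma\tau ce-\gamma\Gamma(I_k)\ge a^*-e-\gamma\Gamma(I_k).
\]
Otherwise, let $i$ be the smallest index in $I_k$ with $b_i>a$. Then $b_{i-1}\ge a-\gamma$, and $b_j\le a$ for the remaining indices $j<i$ of $I_k$. Applying \eqref{eq:count} to these indices and using $G(a)\le\alpha_+$ gives
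\[
b_{(k-1)\tau}\ge a^*-e-\gamma-\gamma\Gamma(I_k).
\]
The same argument at the level $a^*+e$, with the inequalities reversed, bounds $b_{(k-1)\tau}$ from above. Hence
\[
D_{k-1}\le\tfrac12D_k+\tfrac1m+\gamma+\gamma\Gamma(I_k).
\]
Iterating from $D_N\le2$ gives
\begin{equation}\label{eq:D}
D_0\le2^{1-N}+2\Bigl(\frac1m+\gamma+\gamma\lambda\sqrt\tau\Bigr)+\sum_{k=1}^N\sum_{j\in I_k}\gamma2^{1-k}(2L\delta_j\wedge1).
\end{equation}

\medskip\noindent\emph{(4) Conclusion.}
For large $m$ we have $N\ge\frac c2\log^2m$, so $2^{1-N}\le1/m$. Also $\gamma\lambda\sqrt\tau\le C\log^3m/\sqrt m$. Give weight $1$ to $j=0$, weight $\gamma2^{1-k}$ to each $j\in I_k$, and weight $0$ to $j>N\tau$. The total weight lies between $1$ and $1+2\gamma\tau\le C$. Let $(p_j)$ be the normalized weights, so that $p_j\le\gamma$ for $j\ge1$.

Since $q$ is Lipschitz near $a^*$, we have $|q(b_0-\gamma)-u^*|\wedge1\le C(D_0+\gamma)$. With \eqref{eq:two}, this gives
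\[
|U-f(x_{T+1})-u^*|\wedge1\le2(\delta_0\wedge1)+C(D_0+\gamma).
\]
Inserting \eqref{eq:D} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:every}]
Write $\delta_j(T)$ for \eqref{eq:canon} at time $T$; it does not depend on $f$. The vector $(p_j)$ in Theorem \ref{thm:width} does not depend on $T$, and the failure probability there is $O(1/m)$. So it suffices to prove, for each fixed $j$, that
\begin{equation}\label{eq:need}
\frac1m\sum_{T=m}^{2m-1}\bigl(\delta_j(T)\wedge1\bigr)\le C\kappa_m
\end{equation}
with an absolute constant $C$. In each case we exhibit weights for \eqref{eq:canon}. We use $\lambda\ge1$ and $\ell\wedge1\le2\log(1+\ell)$ for $\ell\ge0$.

\medskip\noindent\emph{Proof of (a).}
Let $z_t=(x_t,x_{t-j})\in\Z^{2d}$, and let $V_T$ be the span of $z_{m+1},\ldots,z_T$. At most $2d$ values of $T$ have $z_{T+1}\notin V_T$. For the others, let $\ell_T$ be the smallest value of $\|w\|_2^2$ subject to $\sum_tw_tz_t=z_{T+1}$. These weights have no bias on $\cG_j$, so $\delta_j(T)\le\lambda\sqrt{\ell_T}$.

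Choose a basis of the lattice $\Lambda_T=V_T\cap\Z^{2d}$, and let $\zeta_t$ be the integer coordinate vector of $z_t$ in this basis. Put
\[
J_T=\det\Bigl(\sum_{t=m+1}^T\zeta_t\zeta_t^\top\Bigr),
\]
with $J_T=1$ if $V_T=\{0\}$. This number does not depend on the basis. If $z_{T+1}\in V_T$, the matrix determinant lemma gives $J_{T+1}=(1+\ell_T)J_T$.

If $z_{T+1}\notin V_T$, a basis of $\Lambda_T$ extends by one vector to a basis of $\Lambda_{T+1}$, because $\Lambda_T=V_T\cap\Lambda_{T+1}$. The new coordinate is zero for the earlier $z_t$ and is a nonzero integer $n$ for $z_{T+1}$. Taking a Schur complement gives $J_{T+1}=n^2J_T\ge J_T$.

Finally, the product of the nonzero eigenvalues of $\sum_{t=m+1}^{2m}z_tz_t^\top$ equals $J_{2m}$ times the Gram determinant of the lattice basis. That determinant is a positive integer, and each eigenvalue is at most $2M^2m$. So $J_{2m}\le(2M^2m)^{2d}$, and
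\[
\sum_{T:\,z_{T+1}\in V_T}\log(1+\ell_T)\le2d\log(2M^2m).
\]
It follows that $\sum_T(\delta_j(T)\wedge1)^2\le2d+4\lambda^2d\log(2M^2m)$. The Cauchy--Schwarz inequality gives \eqref{eq:need}.

\medskip\noindent\emph{Proof of (b).}
Let $z_t=3B(\phi(x_t),\phi(x_{t-j}))$. Every $g\in\cG_j$ has the form $g_t=\langle\vartheta,z_t\rangle$ with $\|\vartheta\|\le\sqrt5/3<1$. The ridge regression identity states that
\[
\min_w\Bigl\{\Bigl\|z_{T+1}-\sum_{t\in W}w_tz_t\Bigr\|^2+\|w\|_2^2\Bigr\}
=\Bigl\langle z_{T+1},\Bigl(I+\sum_{t\in W}z_t\otimes z_t\Bigr)^{-1}z_{T+1}\Bigr\rangle=:\ell_T .
\]
Hence $\delta_j(T)\le\lambda\sqrt{2\ell_T}$. By the matrix determinant lemma,
\[
\sum_{T=m}^{2m-1}\log(1+\ell_T)=\log\det(I+K_1+K_2),
\]
where $K_1$ and $K_2$ are the Gram matrices of $3B\phi(x_t)$ and of $3B\phi(x_{t-j})$ for $m<t\le2m$. For positive semidefinite matrices, $\det(I+K_1+K_2)\le\det(I+K_1)\det(I+K_2)$. So the sum is at most $2\mathcal I_m$, and $\sum_T(\delta_j(T)\wedge1)^2\le8\lambda^2\mathcal I_m$. Again \eqref{eq:need} follows.

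\medskip\noindent\emph{Proof of (c).}
Form a bipartite multigraph whose left and right vertex sets are copies of the $K$ cells. For $m<t\le2m$, edge $t$ joins the left cell of $x_t$ to the right cell of $x_{t-j}$. Fix one point in each cell. For $g\in\cG_j$, evaluating $h'-h$ at the left points and $h$ at the right points assigns a number to each vertex. Then $g_t$ is within $3\omega$ of the sum of the numbers at the two ends of edge $t$.

Fix an integer $n\ge1$, and insert the edges in time order into initially empty graphs $H_1,H_2,\ldots$. Each edge goes into the first graph in which its ends are not yet joined by a path of at most $2n-1$ edges. Consequently, no $H_i$ has a cycle of length at most $2n$.

Suppose edge $T+1$ goes into $H_{k+1}$, and write $k=k_T$. If $k\ge1$, its ends are joined by $k$ edge-disjoint paths of earlier edges, one in each of $H_1,\ldots,H_k$. Each path has odd length at most $2n-1$. Give the edges of each path the alternating weights $1/k,-1/k,\ldots,1/k$. Along a path, the numbers at the inner vertices cancel and those at the two ends remain. So the bias is at most $2n\cdot3\omega$, and $\|w\|_2^2\le2n/k$. For every $k_T\ge0$ we therefore have
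\[
\delta_j(T)\wedge1\le6n\omega+\lambda\sqrt{4n/(k_T+1)} .
\]
If every $H_i$ has at most $E$ edges, then the $i$th smallest of the numbers $k_T+1$ is at least $i/E$. Since $\sum_{i\le m}i^{-1/2}\le2\sqrt m$, we obtain
\begin{equation}\label{eq:span}
\frac1m\sum_{T=m}^{2m-1}\bigl(\delta_j(T)\wedge1\bigr)\le6n\omega+4\lambda\sqrt{nE/m}.
\end{equation}

Take $n=\lceil\log_2(2K)\rceil$. We show that $E=4K$ is admissible. A graph with $2K$ vertices and at least $4K$ edges has a subgraph of minimum degree at least $3$, obtained by repeatedly deleting vertices of degree at most $2$. If this subgraph had no cycle of length at most $2n$, the nonbacktracking walks of length $n$ from one vertex would end at distinct vertices. There are at least $3\cdot2^{n-1}>2K$ such walks, a contradiction. So \eqref{eq:span} gives \eqref{eq:need}.
\end{proof}

In the remaining proofs, $\PP_f$ is the law of $(Y_1,\ldots,Y_T)$ under $f$ and white noise. By Pinsker's inequality,
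\begin{equation}\label{eq:tv}
\mathrm{TV}(\PP_f,\PP_h)\le\frac12\Bigl(\sum_{t\le T}\bigl(f(x_t)-h(x_t)\bigr)^2\Bigr)^{1/2}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:rates}]
In the linear case, let $x_t$ cycle through the $d$ standard basis vectors. Put $\sigma=\sqrt{d/(2m)}$ and $h(x)=\sigma x_{T+1}^\top x$.

In the H\"older case, let $k=\lceil(2m)^{1/(2\eta+d)}\rceil$, and let $x_t$ cycle through the grid $\{1/k,\ldots,1\}^d$. Put $\sigma=k^{-\eta}$ and $h(x)=\max(0,\sigma-\|x-x_{T+1}\|_\infty^\eta)$.

In both cases $0,h\in\cF$, $h(x_{T+1})=\sigma$, and $\sum_{t\le T}h(x_t)^2\le1$. By \eqref{eq:tv}, $\mathrm{TV}(\PP_0,\PP_h)\le1/2$. The two oracle intervals have a common length $l_\alpha$, and their symmetric difference has measure $2(\sigma\wedge l_\alpha)$. By the triangle inequality, the two truncated losses of any interval sum to at least $1\wedge2\sigma\wedge2l_\alpha$. The two risks therefore sum to at least half of this number, which proves the claim.
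\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Clearly (i) implies (ii).

\medskip\noindent\emph{(iii) implies (i).}
For $T\ge4$, use the canonical learners with $m$ the largest power of two not exceeding $T$. For $T<4$, report $\R$. Theorem \ref{thm:cov} gives validity.

Fix $\omega>0$ and a finite $\omega/4$-net of $\cF$ in the supremum norm. Its members are bounded, so $\mathcal X$ has a finite partition on whose cells each of them varies by at most $\omega/2$. Every $h\in\cF$ then varies by at most $\omega$ on each cell. Let $K$ be the number of cells. Apply \eqref{eq:span} with $n=1$. The graphs $H_i$ then have no parallel edges, so $E=K^2$ is admissible. By Theorem \ref{thm:width},
\[
\limsup_{m\to\infty}\frac1m\sum_{T=m}^{2m-1}\EE[\Delta(T)\wedge1]\le6C\omega .
\]
As $\omega$ is arbitrary, the averages over dyadic blocks tend to zero. So do the averages over $T\le n$.

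\medskip\noindent\emph{(ii) implies (iii).}
Suppose $\cF$ is not totally bounded. Then for some $\sigma>0$ it contains functions $h_1,h_2,\ldots$ whose pairwise supremum distances exceed $2\sigma$. By Tychonoff's theorem, this sequence has a cluster point $f\in\cF$ for pointwise convergence. At most one $h_i$ is within $\sigma$ of $f$ in the supremum norm.

There is $c>0$ such that $N(\mu,1)$ gives mass at most $1-\alpha-c$ to the central $1-\alpha$ interval of $N(0,1)$ whenever $|\mu|\ge\sigma$. We choose the covariates one at a time. Given $x_1,\ldots,x_T$, infinitely many $h_i$ satisfy $\sum_{t\le T}(h_i(x_t)-f(x_t))^2<c^2$. So we can choose one of them, $h$, and a point $x_{T+1}$ with $|h(x_{T+1})-f(x_{T+1})|>\sigma$.

Take a method that is valid under white noise, and let $\Delta(T)$ be measured against the oracle for $f$. The normal density is at most $1$. So the mass that $N(h(x_{T+1}),1)$ gives to $\Chat$ is at most $1-\alpha-c+(\Delta(T)\wedge1)$. Validity under $h$ and \eqref{eq:tv} yield
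\[
1-\alpha\le1-\alpha-c+\EE_h[\Delta(T)\wedge1]\le1-\alpha-\frac c2+\EE_f[\Delta(T)\wedge1].
\]
Thus $\EE_f[\Delta(T)\wedge1]\ge c/2$ for every $T$, and the method is not consistent.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:harm}]
Let $(Z_t)$ be white noise, and let $\chi$ be an independent uniform sign. For $A>0$, the sequence $\epsilon_t=Z_t+\chi A(-1)^t$ is stationary. Take $f(x)=-Ax$. On the event $\chi=1$ we have $Y_t=Z_t$ for $t\le T$, and $Y_{T+1}=Z_{T+1}+A(-1)^{T+1}$. Let $\widehat C$ be the interval computed from $Z_1,\ldots,Z_T$. Validity gives
\[
\alpha\ge\tfrac12\,\PP\bigl(Z_{T+1}+A(-1)^{T+1}\notin\widehat C\bigr).
\]
Letting $A\to\infty$, Fatou's lemma gives $\PP(\widehat C\text{ is bounded})\le2\alpha$.
\end{proof}

\end{document}
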